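# Spurious Minima of Tensor Gaussian Process Solvers: A Sharp $N^5$ Threshold for Random Collocation in a Planar Model Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor Gaussian process solver TGPS fits a low-rank model to a PDE at freely sampled collocation points by alternating least squares (ALS). Its convergence theory covers global minimizers. We determine, in a model setting, how many random points are needed to extend such a guarantee to local minimizers. The setting is $-\Delta u+u=a$ on a square, with Neumann conditions, a kernel with $N$ cosine modes per axis, and a weak RKHS penalty. Although the approximation space has dimension $N^2$, the answer is $\Theta(N^5)$.

For a constant source and $N^3\log^3N\le M\le cN^5$ uniform points, the objective has, with high probability, a local minimizer with relative error $1-o(1)$. This holds at every rank up to $cN$, and also with a cubic term in the equation. At rank one, for the linear equation and a smaller penalty, ALS started from independent Gaussian inducing values keeps this error forever.

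Conversely, suppose the linear equation has a cosine polynomial solution and the rank is at least its number of frequencies. With $M\ge CN^5$ points, every second-order critical point is then accurate up to the penalty weight. A grid of $N^2$ points gives the same guarantee.

## 1 Introduction

Yuan et al. (2025) proposed TGPS, which represents the solution of a PDE by a tensor decomposition whose factors are one-dimensional Gaussian processes (GPs). Two features make the method attractive. Its collocation points need not lie on a grid, and its ALS updates have a closed form. The authors prove that, at a sufficiently large rank, global minimizers of the training problem become accurate as the points fill the domain (their Lemma 4.4).

ALS is a local method, however, so one would like the same conclusion for local minimizers. There is reason to expect this at little extra cost. With $N$ basis functions per axis in two dimensions, $O(N^2\log N)$ random points make the sampled loss of a linear equation uniformly comparable to the continuous loss. In matrix completion, even fewer samples eliminate all spurious local minima.

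We show that this expectation fails by a large polynomial factor, and we find the exponent. We work on a square with an $N$-mode cosine kernel. Our contributions are as follows.

**Lower bound:** Take a constant solution and a weak penalty. With between $N^3\log^3N$ and $cN^5$ random points, the objective has a local minimizer that is uniformly close to zero. This holds for every rank from $1$ to $cN$, although the solution has rank one. It also holds with a cubic nonlinearity.

**Algorithm:** In the same range, rank-one ALS for the linear equation fails with probability tending to one, provided the penalty is small enough and the initial inducing values are independent standard Gaussians. Every iterate has relative error $1-o(1)$.

**Upper bound:** For the linear equation with a cosine polynomial solution, $CN^5$ random points make all second-order critical points accurate up to the penalty weight. The rank must be at least the number of frequencies in the solution. The exponent $5$ is therefore sharp. Since an $N\times N$ grid also suffices, replacing the grid by random points costs a factor of order $N^3$ for this guarantee.

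## 2 Background

Consider a PDE $\mathcal P(u)=a$ on a planar domain, with collocation points $\mathbf x_1,\dots,\mathbf x_M$.

**Tensor GP Solvers.** In two dimensions, both the CP and the tensor-ring versions of TGPS use the model
$$u(s,t)=\sum_{k=1}^R f^1_k(s)f^2_k(t).$$
Each factor is the kernel interpolant of its values at $N$ inducing points. The training objective adds the squared RKHS norms of the factors, $\alpha_1$ times the mean squared residual, and a boundary loss. ALS minimizes it over the factors of one axis at a time.

**Notation.** For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\sigma_k$ is the $k$-th largest singular value. The symbol $\circ$ is the entrywise product, and $E_{ij}=e_ie_j^\top$. A *second-order critical point* has zero gradient and positive semidefinite Hessian; every local minimizer is one. *With high probability* (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the stated parameter ranges.

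## 3 Our Construction

### 3.1 Model

Let $\Omega=[0,\pi]^2$ carry the uniform probability measure. We study
$$\mathcal P(u):=-\Delta u+u+\gamma u^3=a\ \text{ in }\Omega,\qquad \partial_nu=0\ \text{ on }\partial\Omega,\qquad 0\le\gamma\le1,$$
and denote the solution by $u^*$. Let $\phi_0=1$ and $\phi_j(t)=\sqrt2\cos(jt)$, and write $\phi=(\phi_0,\dots,\phi_{N-1})^\top$. On each axis we use the kernel
$$\kappa(t,t')=\sum_{j=0}^{N-1}\mu_j\phi_j(t)\phi_j(t'),\qquad 0<\mu_j\le1,\qquad \mu_{\min}=\min_j\mu_j .$$
This is a reduced-rank kernel in the style of Solin and Särkkä (2020), with an arbitrary spectrum.

The inducing points are the midpoints $t_k=\pi(k-\frac12)/N$, $1\le k\le N$. The matrix $[\phi_j(t_k)]/\sqrt N$ is orthogonal, so we can parametrize the factors by their cosine coefficients $U,V\in\mathbb R^{N\times R}$. The model becomes
$$u_X(s,t)=\phi(s)^\top X\phi(t),\qquad X=UV^\top .$$
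The boundary loss vanishes identically. Put $\lambda=1/\alpha_1$ and $W=\operatorname{diag}(1/\mu_j)$. Up to scaling and an additive constant, the TGPS objective is
$$F(U,V)=\frac1M\sum_{m=1}^M\big(\mathcal P(u_X)(\mathbf x_m)-a(\mathbf x_m)\big)^2+\lambda\big(\|W^{1/2}U\|_F^2+\|W^{1/2}V\|_F^2\big).\tag{1}$$
We also allow $\lambda=0$. *Random points* are independent and uniform on $\Omega$.

Let $A=\operatorname{diag}(j^2+\frac12)$ and $\mathcal DX=AX+XA$, so that $(1-\Delta)u_X=u_{\mathcal DX}$. For $\mathbf x_m=(s_m,t'_m)$, define
$$\Phi_m=\phi(s_m)\phi(t'_m)^\top,\qquad \Sigma Z=\frac1M\sum_{m=1}^M\langle\Phi_m,Z\rangle\Phi_m .$$
For random points, $\mathbb E\Sigma=\mathrm{Id}$. On the *midpoint grid* $\{(t_k,t_l)\}$, $\Sigma=\mathrm{Id}$ exactly. Since $\|\phi(t)\|^2\le2N$, we also have
$$\|u_X\|_\infty\le2N\|X\|.\tag{2}$$

### 3.2 The Hard Instance

Take $a\equiv1$. The solution is the constant with $u^*+\gamma (u^*)^3=1$, so $\frac12\le u^*\le1$. We rescale to the size of the sampling fluctuations:
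$$\nu=\sqrt{N/M},\qquad \epsilon=\frac1{\nu N^2}=\sqrt{M/N^5},\qquad X=\frac{\nu}{N^2}Y,\qquad H=\frac{\Sigma E_{00}-E_{00}}{\nu}.$$
Let $B=A/N^2=\operatorname{diag}(b_j)$, so $0<b_j\le1$, and let $\mathcal LY=BY+YB$. For $\gamma=0$, expanding the square shows that the residual term of (1) equals
$$1+\nu^2\big(Q(Y)-2\epsilon Y_{00}\big),\qquad Q(Y)=\langle\mathcal LY,\Sigma\mathcal LY\rangle-2\langle H,\mathcal LY\rangle .\tag{3}$$

The term $-2\epsilon Y_{00}$ pulls the model toward the solution, while $Q$ rewards it for fitting the fluctuation $H$. Our proof compares two constants. Each additional unit of rank lowers the minimum of $Q$ by at least $2.4$. A singular component that has grown large, as it must on the way to the solution, lowers $Q$ by at most about $2$. The difference is a barrier, and the pull toward the solution cannot overcome it when $\epsilon$ is small.

## 4 Theoretical Analysis

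We first show that random collocation creates local minimizers that miss the solution entirely.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $a\equiv1$, $0\le\gamma\le1$, $1\le R\le cN$ and $0\le\lambda\le\mu_{\min}/N$. Take $M$ random points with*
$$N^3\log^3N\le M\le cN^5.\tag{4}$$
*Then $\inf F\le2/N$, but w.h.p. $F$ has a local minimizer with*
$$F(U,V)=1-o(1),\qquad \|u_{UV^\top}\|_\infty\le\frac{C}{\sqrt{NM}} .$$

Next, we show that ALS is caught by the barrier.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $a\equiv1$, $\gamma=0$, $R=1$ and $0\le\lambda\le\mu_{\min}/M$, and take $M$ random points satisfying (4). Initialize the inducing values of the second factor as independent standard Gaussians, independent of the points. Run ALS, updating the first factor first. Then w.h.p. the model satisfies $\|u\|_\infty\le C/\sqrt{NM}$ after every update, although $u^*\equiv1$.*

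Finally, we establish the matching upper bound.

**Theorem 4.3.** *Let $\gamma=0$, and let $u^*=\sum_{i,j\in\mathcal I}X^*_{ij}\,\phi_i\otimes\phi_j$ for a fixed set $\mathcal I$ of $r$ frequencies below $N$. Let $r\le R\le N$ and $\lambda\ge0$. There is a constant $C$, depending only on $\mathcal I$ and $\min_{j\in\mathcal I}\mu_j$, such that every second-order critical point of $F$ satisfies*
$$\|(1-\Delta)(u_{UV^\top}-u^*)\|_{L^2(\Omega)}\le C\lambda$$
*in each of the following cases:*

1. *w.h.p., for $M\ge CN^5$ random points;*
2. *always, for the $N^2$ points of the midpoint grid.*

The left side dominates the $L^2$ error. Taking $\mathcal I=\{0\}$ and combining with Theorem 4.1 gives the threshold.

**Corollary 4.4.** *Let $a\equiv1$, $\gamma=0$, $\mu_0=1$, $1\le R\le cN$ and $0\le\lambda\le\mu_{\min}/N$. Let $M_0$ be the least integer such that, for every $M\ge M_0$, with probability at least $1/2$ over $M$ random points, all local minimizers have $L^2$ error at most $1/2$. Then $M_0=\Theta(N^5)$.*

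The failure needs both random points and derivatives. The grid case of Theorem 4.3 shows that it disappears without random points. It also disappears, throughout the range (4), if one fits the values of $u^*$ at the same points instead of the PDE residual (see the end of Appendix E).

Appendices A and B contain the supporting lemmas. The three theorems are proved in Appendices C, D and E.

## 5 Related Work

The closest work is Yuan et al. (2025). Their convergence theorem concerns global minimizers, and our results do not contradict it. Stability of least squares at random points was analyzed by Cohen et al. (2013), and for nonlinear model classes by Eigel et al. (2022). These analyses also concern global minimizers. Throughout (4), the sampled and continuous residual losses of the linear equation agree within a factor $1+o(1)$, yet their local minimizers differ completely.

Spurious local minima are absent at nearly linear sample sizes in fixed-rank matrix sensing and regularized matrix completion (Bhojanapalli et al., 2016; Ge et al., 2017). Randomly initialized ALS succeeds for rank-one Gaussian sensing (Lee and Stöger, 2023). When the Hessian is a single Kronecker product, ALS reduces to a block power method (Oseledets et al., 2018). Our continuous Hessian is instead the square of a Kronecker sum.

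For positive semidefinite factorizations with condition number $\varkappa$ and true rank $r$, Zhang (2022) shows that search rank $R\ge r$ with $R>\frac14(\varkappa-1)^2r$ removes spurious minima. McRae and Zhang (2026) give sharp results of this kind with nuclear-norm regularization. Here $\varkappa$ has order $N^4$, so such conditions give no information. The counterexamples in those papers and in Yalçın et al. (2022) use specially designed operators or sampling patterns. Ours uses the Laplacian and typical uniform samples.

Uninformative optima created by noise are familiar from the spiked tensor model (Ben Arous et al., 2019). In our problem the data are exact and the tensor has order two. We borrow the Gaussian conditioning technique of Bolthausen (2014) in Appendix D. Appendix E uses the standard device of testing the Hessian on rank-one perturbations of the factors.

## 6 Conclusion

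In a planar model problem with a weak penalty, the accuracy guarantee for TGPS extends from global to local minimizers at order $N^5$ random points, and this order cannot be reduced. Raising the rank to a small constant fraction of $N$ does not change the threshold, whereas a grid needs only $N^2$ points. In the range (4), the obstruction also defeats rank-one ALS from independent Gaussian inducing values.

# Appendix

## A Probabilistic Estimates

Besides Gaussian concentration and Bernstein's inequality, we use four published facts.

- **Matrix Chernoff** (Tropp, 2012). For $M$ i.i.d. vectors in $\mathbb R^n$ with identity second moment and squared norm at most $L$, the empirical second moment deviates from the identity by more than $\delta\le1$ with probability at most $2ne^{-M\delta^2/(3L)}$.
- **Gaussian coupling** (Zhai, 2018, Theorem 1.1). For $M$ i.i.d. centered vectors in $\mathbb R^n$ of norm at most $L$, their sum divided by $\sqrt M$ is within quadratic Wasserstein distance $5\sqrt nL(1+\log M)/\sqrt M$ of the Gaussian with the same covariance.
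- **Gaussian norms** (Davidson and Szarek, 2001). A $k\times l$ standard Gaussian matrix has norm greater than $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$.
- **Tree inequality** (Sidorenko, 1993). Let $K$ be a symmetric nonnegative matrix with mean entry $\bar K$. Label the vertices of a tree with $p$ edges by independent uniform indices. The expected product of the entries of $K$ along the edges is at least $\bar K^p$.

Define $\theta_j=\arctan(4b_j)$, $D=\operatorname{diag}(1/(2\cos\theta_j))$ and
$$\Theta_{jl}=\sin(\theta_j+\theta_l)=\frac{b_j+b_l}{D_{jj}D_{ll}}\in[0,1].$$

**Lemma A.1.** *Let $M\ge N^3\log^3N$. The random points can be coupled with a matrix $G$ of independent $\mathcal N(0,1/N)$ entries so that the following hold w.h.p.*

*(a) $\sqrt N\,\|\Sigma-\mathrm{Id}\|=o(1)$, $\|H-G\|_F=o(1)$ and $\|G\|\le2+o(1)$.*

*(b) Fix $\eta\in(0,1)$, put $\Lambda_0=(\eta/3)^4$, and let $P$ project onto the coordinates with $b_j\le\Lambda_0$. Then*
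$$\|PG\|,\|GP\|\le1+\eta/3+o(1),\qquad \|PGP\|\le2\eta/3+o(1).$$

*(c) $\sigma_{\lceil c_0N\rceil}(\Theta\circ G)^2\ge2.5$ for an absolute constant $c_0>0$.*

*Proof.* Since $\|\Phi_m\|_F\le2N$, matrix Chernoff gives $\|\Sigma-\mathrm{Id}\|=O(\sqrt{N^2\log N/M})$ w.h.p.

We have $H=(NM)^{-1/2}\sum_m(\Phi_m-E_{00})$. The summands vanish in entry $(0,0)$ and have identity covariance on the other entries. Apply the Gaussian coupling to those entries and draw $G_{00}$ independently. This gives
$$(\mathbb E\|H-G\|_F^2)^{1/2}\le\frac{10N^{3/2}(1+\log M)}{\sqrt M}+\frac1{\sqrt N}=o(1).$$
The remaining claims in (a) and (b) follow from the Gaussian norm bound, because $\operatorname{rank}P\le(\eta/3)^2N+1$.

For (c), the mean $\bar\Theta$ of the numbers $\Theta_{jl}^2$ converges to $\frac12(1+I_1^2-I_2^2)$. Here $I_1$ and $I_2$ are the limiting means of $\sin2\theta_j$ and $\cos2\theta_j$:
$$I_1=\int_0^2\frac{x^2\,dx}{1+x^4},\qquad I_2=\int_0^2\frac{dx}{1+x^4}-1 .$$
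Over $(0,\infty)$ both integrals equal $\pi/(2\sqrt2)$, and their tails beyond $2$ are at most $1/2$ and $1/24$. Hence $I_1\ge0.61$ and $|I_2|\le0.12$, so $4\bar\Theta\ge2.7$ for large $N$.

Put $T=\Theta\circ G$. All terms in the Wick expansion of $\mathbb E\operatorname{tr}(TT^\top)^p$ are nonnegative. The number of noncrossing pairings is the Catalan number $\mathrm{Cat}_p$, and each identifies the indices according to a tree with $p$ edges. The tree inequality gives
$$N^{-1}\mathbb E\operatorname{tr}(TT^\top)^p\ge\mathrm{Cat}_p\,(2.7/4)^p .$$
Since $\mathrm{Cat}_p^{1/p}\to4$, we can fix $p$ so that the right side is at least $2.6^p+1$.

The addition formula for the sine gives $\|T\|\le2\|G\|$, so the moments of $\|T\|$ are bounded uniformly in $N$. Let $\omega$ be the fraction of squared singular values of $T$ above $2.6$. Then
$$1\le\mathbb E[\omega\|T\|^{2p}]\le C(\mathbb E\omega)^{1/2}.$$
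Thus $\mathbb E\omega\ge2c_0$ for some absolute $c_0>0$, and $\sigma_{\lceil c_0N\rceil}(T)^2>2.6$ with probability at least $c_0$. This singular value is a $1$-Lipschitz function of $G$. By Gaussian concentration its fluctuations are $O(N^{-1/2})$, which proves (c). $\square$

## B Bound on a Large Singular Component

The following deterministic lemma is the main step. It does not depend on the rank of $Y$.

**Lemma B.1.** *Let $B=\operatorname{diag}(b_j)$ be any positive diagonal matrix and $\mathcal LY=BY+YB$. Let $0<\eta<1$ and $\Lambda_0>0$, and let $P$ project onto the coordinates with $b_j\le\Lambda_0$. Suppose that*
$$\|H\|\le3,\qquad\|PH\|,\|HP\|\le1+\eta,\qquad\|PHP\|\le\eta .$$
*Suppose also that $\|Y\|\ge1/(\eta\Lambda_0)$ and*
$$|\langle\mathcal LY-H,\mathcal LY'\rangle|\le\eta\|\mathcal LY'\|_F\quad\text{for all }Y'\text{ of the form }TY\text{ or }YT.\tag{5}$$
*Then the leading term $Y_1$ of the singular value decomposition of $Y$ satisfies*
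$$\|\mathcal LY_1\|_F^2\le2+C\eta^{1/4},$$
*where $C$ is absolute.*

*Proof.* Multiply $B$ and $\Lambda_0$ by $\|Y\|$, and divide $Y$ by $\|Y\|$. We may then assume $\|Y\|=1$ and $\Lambda_0\ge1/\eta$. Write $Y_1=vw^\top$ with unit vectors $v=Yw$ and $w=Y^\top v$. Put $p=Bv$ and $q=Bw$, so that $\mathcal LY_1=pw^\top+vq^\top$. Let $J_\Lambda$ project onto the coordinates with $b_j>\Lambda$. The hypotheses are invariant under transposition, so each estimate below has a transposed version.

**Step 1.** We show that, for every $\Lambda>0$,
$$\|J_\Lambda Y\|\le50/\Lambda,\qquad\|B^{-1}J_\Lambda YB\|\le50/\Lambda.\tag{6}$$

Let the columns of $O$ be an orthonormal basis of the row space of $Y$. Let $\bar Y$ minimize $\|\mathcal L\bar Y-H\|_F$ among matrices with rows in this space. Applying (5) to $Y-\bar Y$ gives $\|\mathcal L(Y-\bar Y)\|_F\le\eta$.

The least-squares problem separates by rows. If $h_j$ is row $j$ of $H$, written as a column, then row $j$ of $\bar Y$ is $T(b_j)h_j$, where
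$$T(z)=O\big(O^\top(z+B)^2O\big)^{-1}O^\top(z+B).$$
Let $z=\frac32\Lambda+\frac34\Lambda\zeta$ with $\zeta$ complex and $|\zeta|\le1$. For every $b>0$ we have $|\arg(z+b)|\le\pi/6$, and therefore
$$\operatorname{Re}(z+b)^2\ge\tfrac12|z+b|^2,\qquad|z+b|\ge\tfrac34(\Lambda+b).$$
The first inequality shows that $T$ is holomorphic near this closed disc. Moreover, $y=T(z)h$ satisfies $y^*(z+B)^2y=y^*(z+B)h$, and taking real parts gives $\|(z+B)y\|\le2\|h\|$. By the second inequality and Cauchy's estimates,
$$(\Lambda+B)T(z)=\sum_{n\ge0}T_n\zeta^n,\qquad\|T_n\|\le8/3 .$$

Let $\Pi=J_\Lambda-J_{2\Lambda}$. The rows selected by $\Pi$ have $z=b_j$ with $|\zeta_j|\le2/3$. Hence
$$\|\Pi\bar Y(\Lambda+B)\|=\Big\|\sum_n\operatorname{diag}(\zeta_j^n)\,\Pi H\,T_n^\top\Big\|\le24 .$$
On these rows $\Lambda+b_l\le b_j+b_l$, so replacing $\bar Y$ by $Y$ costs at most $\eta$. Thus $\|\Pi Y(\Lambda+B)\|\le25$, and both $\|\Pi Y\|$ and $\|B^{-1}\Pi YB\|$ are at most $25/\Lambda$. Summing over $\Lambda,2\Lambda,4\Lambda,\dots$ proves (6).

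In particular $\|(I-P)v\|,\|(I-P)w\|\le50\eta$, and so
$$\|Hw\|\le1+O(\eta),\qquad\|PHw\|=O(\eta).\tag{7}$$

**Step 2.** We identify the high-frequency part of $p$. Let $h$ be a unit vector in the range of $J_\Lambda$, and take $Y'=B^{-1}hw^\top$. Then $\|\mathcal LY'\|_F\le1+\|q\|/\Lambda$ and
$$\langle\mathcal LY-H,\mathcal LY'\rangle=h^\top(p-Hw)+h^\top\big(2Y+B^{-1}YB-B^{-1}H\big)q .$$
By (5) and (6),
$$\|J_\Lambda(p-Hw)\|\le\eta+154\|q\|/\Lambda.$$
Since $\|(I-J_\Lambda)p\|\le\Lambda$, the choice $\Lambda=308$ gives $\|p\|\le312+\|q\|/2$. Together with its transposed version, this yields $\|p\|,\|q\|\le624$. Therefore
$$\|J_\Lambda(p-Hw)\|\le\eta+C/\Lambda\qquad\text{for all }\Lambda>0.\tag{8}$$

**Step 3.** We show that the low-frequency part of $p$ is small. Apply (5) to $Y_1$:
$$\|p\|^2+\|q\|^2+2p^\top Yq=p^\top Hw+q^\top H^\top v+O(\eta).$$
By (7), and by (8) at $\Lambda_0$, we have $Hw=(I-P)p+O(\eta)$. Likewise $H^\top v=(I-P)q+O(\eta)$. By (6), $p^\top Yq=(Pp)^\top Y(Pq)+O(\eta)$. Substituting,
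$$\|Pp\|^2+\|Pq\|^2+2(Pp)^\top Y(Pq)=O(\eta).$$
Since $\|Y\|=1$, the left side is at least
$$\|Pp+YPq\|^2\ge\big(v^\top PBv+w^\top PBw\big)^2 .$$
Both terms in the bracket are nonnegative, so both are $O(\sqrt\eta)$. It follows that $v^\top p$ and $w^\top q$ are $O(\sqrt\eta)$ as well.

Take $\Lambda=\eta^{-1/4}\le\Lambda_0$. Then
$$\|(I-J_\Lambda)p\|^2\le\Lambda\,v^\top PBv=O(\eta^{1/4}),$$
while (7) and (8) give $\|J_\Lambda p\|\le1+O(\eta^{1/4})$. The same bounds hold for $q$. Consequently
$$\|\mathcal LY_1\|_F^2=\|p\|^2+\|q\|^2+2(v^\top p)(w^\top q)\le2+O(\eta^{1/4}).\qquad\square$$

## C Proof of Theorem 4.1

Representing $u^*$ by one pair of equal constant factors gives $\inf F\le2\lambda/\mu_0\le2/N$.

We work on the event of Lemma A.1, with a small absolute $\eta$ chosen below. Let $Q_k$ be the minimum of $Q$ over matrices of rank at most $k$. It is attained because $Q$ is coercive, and $Q_k\le0$.

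We have $\Sigma\succeq\frac12\mathrm{Id}$ and $\|H\|_F\le3\sqrt N$. Hence $Q\ge-18N$, and $Q(Y)\le0$ implies $\|\mathcal LY\|_F\le12\sqrt N$. Set $H_Y=H-(\Sigma-\mathrm{Id})\mathcal LY$. Uniformly over $Y$ with $Q(Y)\le0$, we then have $\|H_Y-G\|_F=o(1)$ and
$$Q(Y+Y')=Q(Y)+2\langle\mathcal LY-H_Y,\mathcal LY'\rangle+(1+o(1))\|\mathcal LY'\|_F^2.\tag{9}$$

**Step 1.** We show that, if $3R+1\le c_0N$,
$$Q_R\le Q_{R-1}-2.4.\tag{10}$$
Let $Y$ attain $Q_{R-1}$. For unit vectors $x,y$, put $Y'=tD^{-1}xy^\top D^{-1}$. Then $\mathcal LY'=t\,\Theta\circ xy^\top$ has Frobenius norm at most $|t|$, and
$$\langle H_Y-\mathcal LY,\mathcal LY'\rangle=t\,x^\top\big(\Theta\circ H_Y-D^{-1}(\mathcal L^2Y)D^{-1}\big)y .$$
The matrix $\mathcal L^2Y=B^2Y+2BYB+YB^2$ has rank at most $3R$. The matrix in parentheses therefore has norm at least
$$\sigma_{3R+1}(\Theta\circ H_Y)\ge\sqrt{2.5}-o(1).$$
Optimizing $x$, $y$ and $t$ in (9) proves (10).

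**Step 2.** We bound the near-minimizers of $Q$. Put $\rho=\eta^2/2$ and $K=1/(\eta\Lambda_0)$, and define the compact set
$$\mathcal T=\{Y:\operatorname{rank}Y\le R,\ Q(Y)\le Q_R+\rho\}.$$
We claim that $\|Y\|<K$ on $\mathcal T$.

Let $Y\in\mathcal T$. By (10), $Q(Y)\le0$. If $Y'=TY$ or $Y'=YT$, then $Y+tY'$ has rank at most $R$ for all $t$, so $Q(Y+tY')\ge Q(Y)-\rho$. Minimizing (9) over $t$ gives (5) with $H_Y$ in place of $H$. By Lemma A.1, $H_Y$ satisfies the norm hypotheses of Lemma B.1.

If $\|Y\|\ge K$, that lemma and (9) yield
$$Q_{R-1}\le Q(Y-Y_1)\le Q_R+2+O(\eta^{1/4})+o(1).$$
For a sufficiently small absolute $\eta$, this contradicts (10). The claim follows, with $K$ an absolute constant.

**Step 3.** We restore the other terms of the objective. For $Y$ of rank at most $R$ and $X=\nu N^{-2}Y$, let $\bar F(Y)$ be the minimum of $F$ over factorizations $X=UV^\top$. The smallest penalty is $2\lambda\|W^{1/2}XW^{1/2}\|_*$, attained through a singular value decomposition. Thus $\bar F$ is continuous.

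On $\mathcal T$ we have $\|X\|\le K\nu/N^2=K\epsilon\nu^2$, which has three consequences.

- The term $2\epsilon\nu^2Y_{00}$ in (3) has absolute value at most $2K\epsilon\nu^2$.
- The penalty is at most $2\lambda R\|X\|/\mu_{\min}\le2K\epsilon\nu^2$.
- By (2), $\|u_X\|_\infty\le2K\nu/N=2K/\sqrt{NM}$. The residual term (3) is at most $2$, so the cubic term changes it by $O(\nu^3/N^3)=o(\nu^2)$.

Choose $c$ so small that $\epsilon\le\sqrt c\le\rho/(10K)$ and $c\le c_0/4$. For large $N$,
$$\big|\nu^{-2}(\bar F-1)-Q\big|<\rho/2\qquad\text{on }\mathcal T .$$
A minimizer $Y^\dagger$ of $\bar F$ over $\mathcal T$ therefore satisfies $Q(Y^\dagger)<Q_R+\rho$. All matrices of rank at most $R$ near $Y^\dagger$ lie in $\mathcal T$, so an optimal factorization of $\nu N^{-2}Y^\dagger$ is a local minimizer of $F$. It satisfies the uniform bound above, and its value is $1+O(N\nu^2)=1-o(1)$. $\square$

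## D Proof of Theorem 4.2

Write $U=\nu N^{-2}x$ and $V=y$, and define
$$\Psi(x,y)=\nu^{-2}(F-1),\qquad\Psi_0(x,y)=\|\mathcal L(xy^\top)\|_F^2-2\langle G,\mathcal L(xy^\top)\rangle .$$
The penalty contributes between $0$ and $(\|x\|^2+\|y\|^2)/N$ to $\Psi$. By (3) and Lemma A.1(a),
$$|\Psi-\Psi_0|=O(\epsilon)+o(1)\quad\text{on every fixed bounded set}.\tag{11}$$
We repeatedly use the entrywise estimates
$$\max\big(\|x\|\|By\|,\ \|Bx\|\|y\|\big)\le\|\mathcal L(xy^\top)\|_F\le2\|x\|\|y\|.\tag{12}$$
Since $\mathcal L(xy^\top)$ has rank at most two, we also have
$$\Psi_0(x,y)\le0\ \Longrightarrow\ \|\mathcal L(xy^\top)\|_F\le2\sqrt2\|G\|\le9.\tag{13}$$

**Step 1.** We analyze two updates for $\Psi_0$. The initial coefficient vector is $y\sim\mathcal N(0,I/N)$, independent of $G$. Let $x$ minimize $\Psi_0(\cdot,y)$, and let $y'$ minimize $\Psi_0(x,\cdot)$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the $N$-dimensional spaces
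$$\mathcal S_1=\{\mathcal L(hy^\top):h\in\mathbb R^N\},\qquad\mathcal S_2=\{\mathcal L(xk^\top):k\in\mathbb R^N\}.$$
Then $Z_1:=\mathcal L(xy^\top)=\Pi_1G$ and $Z_2:=\mathcal L(xy'^\top)=\Pi_2G$.

W.h.p. $\|y\|^2=1+o(1)$ and $\|By\|^2=\frac15+o(1)$. Given $y$, the $x_j$ are independent centered Gaussians with variances $1/(Nd_j)$, where $d_j=\|(b_j+B)y\|^2\in[\frac16,5]$. Hence, w.h.p.,
$$\|x\|=O(1),\qquad \|Bx\|=\Omega(1),\qquad\|Z_1\|_F^2=1+o(1).$$

Because $Z_1\in\mathcal S_1\cap\mathcal S_2$, the difference $Z_2-Z_1=\Pi_2(\mathrm{Id}-\Pi_1)G$ is orthogonal to $Z_1$. Given $y$ and $\Pi_1G$, it is a centered Gaussian with covariance $N^{-1}\Pi_2(\mathrm{Id}-\Pi_1)\Pi_2$. The identity
$$\langle\mathcal L(hy^\top),\mathcal L(xk^\top)\rangle=(h^\top B^2x)(k^\top y)+2(h^\top Bx)(k^\top By)+(h^\top x)(k^\top B^2y)$$
shows that $\Pi_2\Pi_1$ has rank at most three. The covariance thus has norm at most $1/N$ and trace $1-O(1/N)$, so $\|Z_2-Z_1\|_F^2=1+o(1)$ w.h.p. We conclude that
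$$\Psi_0(x,y')=-\|Z_2\|_F^2=-2+o(1).$$
By (12), $\|y'\|=O(1)$. Moreover, for every real $t$,
$$2\|x\|\,\|y'-ty\|\ge\|Z_2-tZ_1\|_F\ge\|Z_2-Z_1\|_F,$$
so $\operatorname{dist}(y',\mathbb Ry)=\Omega(1)$.

**Step 2.** We show that a third update passes strictly below $-2$. Let $\mathcal S=\mathcal S_1+\mathcal S_2$, with projection $\Pi_{\mathcal S}$. Condition first on $y$ and $\Pi_1G$, which determine $\mathcal S$. Then condition on $\Pi_{\mathcal S}G$, which determines $y'$. The remainder $(\mathrm{Id}-\Pi_{\mathcal S})G$ is still Gaussian, with covariance $N^{-1}(\mathrm{Id}-\Pi_{\mathcal S})$.

Consider the space
$$\mathcal S_3=\{\mathcal L(hy'^\top):h\perp x,\ h_j=0\text{ for }j<N/2\},$$
of dimension at least $N/2-2$, with projection $\Pi_3$. Rows with $j\ge N/2$ have $b_j\ge\frac14$. Restricting to these rows and multiplying on the left by $h^\top/\|h\|$ gives, for all $h_1,h_2$,
$$\|\mathcal L(hy'^\top-h_1y^\top-xh_2^\top)\|_F\ge\tfrac14\|h\|\operatorname{dist}(y',\mathbb Ry).\tag{14}$$
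Hence $\|(\mathrm{Id}-\Pi_{\mathcal S})Z\|_F=\Omega(\|Z\|_F)$ on $\mathcal S_3$.

Conditionally, $\Pi_3(G-Z_2)$ is therefore a Gaussian on $\mathcal S_3$ with covariance at least $\Omega(1/N)$ times the identity. It is the sum of an isotropic Gaussian and an independent vector. A noncentral chi-square variable stochastically dominates a central one, so $\|\Pi_3(G-Z_2)\|_F^2=\Omega(1)$ w.h.p.

Choose $h$ as in the definition of $\mathcal S_3$ with $\mathcal L(hy'^\top)=\Pi_3(G-Z_2)$. For an absolute $c_1>0$, w.h.p.
$$\Psi_0(x+h,y')=\Psi_0(x,y')-\|\Pi_3(G-Z_2)\|_F^2\le-2-c_1 .$$
By (13) and (14), $\|h\|=O(1)$. Let $C_1$ be an absolute bound on the norms of $x,y,y',h$.

**Step 3.** We construct the barrier. Take $\eta,\Lambda_0,P$ as in Lemma A.1(b), and put $K=\max\{1/(\eta\Lambda_0),(2C_1+1)^2\}$. Consider any pair of factors whose product is $Kvw^\top$, with $v,w$ unit vectors. Put $p=KBv$ and $q=KBw$. Since $v^\top p,\,w^\top q\ge0$, we have $\|\mathcal L(Kvw^\top)\|_F^2\ge\|p\|^2+\|q\|^2$. Therefore
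$$\Psi_0\ge\|p\|^2-2p^\top Gw+\|q\|^2-2q^\top G^\top v\ge-\|Gw\|^2-\|G^\top v\|^2 .$$
If $\Psi_0\le0$, then (13) gives $\|p\|,\|q\|\le9$, and so $\|(I-P)v\|,\|(I-P)w\|\le9\eta$. In all cases, then, $\Psi_0\ge-2-O(\eta)$.

Fix $\eta$ so that this bound is at least $-2-c_1/4$. The penalty is nonnegative, so $\Psi\ge\Psi_0-2K\epsilon-o(1)$ for these pairs. If $c$ is small and $N$ is large,
$$\Psi>-2-c_1/2\quad\text{whenever the product of the factors has norm }K.\tag{15}$$

**Step 4.** We return to the actual iteration. Let $\hat x$ and $\hat y'$ be its first two updates. By (12), the functions $\Psi_0(\cdot,y)$ and $\Psi_0(x,\cdot)$ are strongly convex, with constants bounded away from zero. A convex function within a small $\delta$ of such a function, on the unit ball about its minimizer, has its own minimizer within $O(\sqrt\delta)$ of that point.

Applying this twice with (11) gives
$$\|\hat x-x\|+\|\hat y'-y'\|=O(\epsilon^{1/4})+o(1).$$
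After decreasing $c$, the products $\hat xy^\top$, $\hat x\hat y'^\top$ and $(x+h)\hat y'^\top$ all have norm below $K$, and
$$\Psi(x+h,\hat y')<-2-c_1/2 .$$

Join $(x+h,\hat y')$ to the third ALS iterate by a segment, and join all later consecutive iterates by segments. Only one factor changes on each segment, and the segment ends at the minimizer over that factor. By convexity, $\Psi<-2-c_1/2$ along the whole path. By (15) and continuity, the norm of the product never reaches $K$. Now (2) gives $\|u\|_\infty\le2K/\sqrt{NM}$ after every update. $\square$

## E Proof of Theorem 4.3

In this section $C$ depends only on $\mathcal I$ and $\min_{j\in\mathcal I}\mu_j$. Let $P$ project onto the coordinates in $\mathcal I$, and put $P^\perp=I-P$. Define
$$\beta_0=\max_{i,j\in\mathcal I}\|(\Sigma-\mathrm{Id})E_{ij}\|,\qquad\beta=N^2\beta_0 .$$

**Step 1.** We check that $\|\Sigma-\mathrm{Id}\|\le\frac14$ and that $\beta$ is below any prescribed constant. On the grid, both quantities vanish. For random points, Lemma A.1(a) gives the first bound.

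For unit vectors $x,y$, the number $x^\top[(\Sigma-\mathrm{Id})E_{ij}]y$ is a centered average of $M$ copies of
$$\phi_i(s)\phi_j(t)\,(x^\top\phi(s))\,(y^\top\phi(t)).$$
This variable has variance at most $4$ and absolute value at most $4N$. For $M\ge N^3\log^3N$, Bernstein's inequality bounds the probability of a deviation $8\sqrt{N/M}$ by $2e^{-(8-o(1))N}$. A union bound over two $\frac14$-nets of size $9^N$ gives $\beta_0\le16\sqrt{N/M}$ w.h.p. Thus $\beta\le16\sqrt{N^5/M}$, as required. The rest of the proof is deterministic.

**Step 2.** We use first-order criticality to control the frequencies outside $\mathcal I$. Put $Z=\mathcal D(X-X^*)$ and $\Gamma=\mathcal D\Sigma Z$. Our goal is $\|Z\|_F\le C\lambda$. The gradient equations are
$$\Gamma V+\lambda WU=0,\qquad\Gamma^\top U+\lambda WV=0.\tag{16}$$
They imply the balance relation $\lambda U^\top WU=\lambda V^\top WV$. Define
$$e^2=\|P^\perp Z\|_F^2+\|ZP^\perp\|_F^2+\lambda\|W^{1/2}P^\perp U\|_F^2+\lambda\|W^{1/2}P^\perp V\|_F^2 .$$
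Pair the equations (16) with $P^\perp U$ and $P^\perp V$. Using $\mathcal D(P^\perp X)=P^\perp Z$ and its transposed version, we get
$$e^2=-\langle(\Sigma-\mathrm{Id})Z,\ P^\perp Z+ZP^\perp\rangle .$$
The second argument has rank at most $4R$ and Frobenius norm at most $\sqrt2e$. With $Z_0=PZP$, we have $\|Z-Z_0\|_F\le e$ and $\|(\Sigma-\mathrm{Id})Z_0\|\le r\beta_0\|Z_0\|_F$. Hence
$$e^2\le\sqrt2e\big(2\sqrt R\,r\beta_0\|Z_0\|_F+e/4\big),$$
and so $e\le5r\beta_0\sqrt R\,\|Z_0\|_F\le\|Z_0\|_F$.

It follows that $\|P(\Sigma Z)P\|_F\ge\frac12\|Z_0\|_F$. Let $g=|\Gamma_{ij}|$ be the largest absolute entry of $\Gamma$ on $\mathcal I\times\mathcal I$. Since $\mathcal D$ multiplies each entry by at least one,
$$\|Z\|_F\le Cg,\qquad N^2e\le C\beta\sqrt R\,g,\qquad\|A^{-1}\Gamma e_j\|\le Cg.\tag{17}$$
It remains to prove $g\le C\lambda$. We may assume $g>C_2\lambda$ for a large constant $C_2$.

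**Step 3.** We apply second-order criticality. Put $S=V^\top A^2V+\lambda I$, and perturb $(U,V)$ in the direction $(e_ik^\top,e_jz^\top)$ with $k,z\in\mathbb R^R$. The coefficient of the second-order term of $F$ is nonnegative, and it is at most
$$2(k^\top z)\Gamma_{ij}+C\big(k^\top Sk+\|AUz\|^2+\lambda\|z\|^2\big).$$
If $S$ were singular, choosing $z\in\ker S\setminus\{0\}$ and $k$ a large multiple of $\pm z$ would force $g=0$. So $S$ is invertible, and minimizing over $k$ gives
$$g\,\|S^{-1/2}z\|\le C\big(\|AUz\|+\sqrt\lambda\|z\|\big)\qquad\text{for all }z.\tag{18}$$

**Step 4.** We choose $z$. We have
$$\|AP^\perp US^{1/2}\|_F^2=\|AP^\perp XA\|_F^2+\lambda\|AP^\perp U\|_F^2\le N^4e^2,$$
because $\|A\|\le N^2$ and $W\succeq I$. The matrices $N^2\sqrt\lambda\,W^{1/2}P^\perp U$ and $N^2\sqrt\lambda\,W^{1/2}P^\perp V$ obey the same Frobenius bound. By (17), each of these three matrices has fewer than $R/(3r)$ singular values above $C\beta g$.

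Hence there is a subspace of $\mathbb R^R$, of codimension less than $R/r$, on which
$$\|AP^\perp Uz\|\le C\beta g\,\|S^{-1/2}z\|,\tag{19}$$
$$N^2\sqrt\lambda\,\big(\|W^{1/2}P^\perp Uz\|+\|W^{1/2}P^\perp Vz\|\big)\le C\beta g\,\|z\|.\tag{20}$$
Its dimension exceeds $R-R/r\ge r-1$. It therefore contains a unit vector $z$ with $(Uz)_l=0$ for all $l\in\mathcal I\setminus\{i\}$. Put $m=\|S^{-1/2}z\|$.

The balance relation and (20) give
$$\sqrt\lambda\,\|PVz\|\le\sqrt\lambda\,\|W^{1/2}Uz\|\le C\sqrt\lambda\,\|PUz\|+C\beta g.\tag{21}$$
The second equation of (16) gives
$$(Uz)_i\Gamma_{ij}=-(P^\perp Uz)^\top\Gamma e_j-\lambda W_{jj}(Vz)_j .$$
By (17) and (21), this implies
$$g\|PUz\|\le Cg\|AP^\perp Uz\|+C\lambda\|PUz\|+C\sqrt\lambda\,\beta g .$$
For large $C_2$, the middle term is absorbed on the left. Together with (19), we obtain
$$\|AUz\|\le C\beta gm+C\sqrt\lambda .$$
For small $\beta$, inequality (18) now yields $gm\le C\sqrt\lambda$, and then $\|PUz\|\le C\sqrt\lambda$. Substituting in (21) and using (20),
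$$\sqrt\lambda\,\|S^{1/2}z\|\le\lambda+C\sqrt\lambda\,\|PVz\|+N^2\sqrt\lambda\,\|P^\perp Vz\|\le C(\lambda+\beta g).$$
Finally, $1=\|z\|^2\le m\|S^{1/2}z\|$, so
$$g\le gm\,\|S^{1/2}z\|\le C(\lambda+\beta g).$$
For small $\beta$ this gives $g\le C\lambda$. $\square$

**Fitting function values.** Replacing $A$ by $I/2$ turns (1) into regression on the values of $u^*$. In Steps 2–4, $N^2$ serves only as an upper bound on $\|A\|$, so it can then be replaced by $1$. The remaining requirements are $\|\Sigma-\mathrm{Id}\|\le\frac14$ and smallness of $\beta_0\sqrt R$. By Step 1, both hold w.h.p. for all $M\ge N^3\log^3N$.

## F Limitation

Our results concern two dimensions and a kernel truncated to $N$ cosine modes, whereas the convergence theorem of Yuan et al. assumes universal kernels and a smooth boundary. The lower bounds use a constant source and a weak penalty. They are asymptotic in $N$, with unoptimized constants, and do not cover $M<N^3\log^3N$. Theorem 4.2 treats rank one and one specific initialization; it says nothing about smooth initial factors. Theorem 4.3 treats only the linear equation.
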